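# The Exact Cost of Safe Observation under Showdown Censoring

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that studies a poker opponent while keeping a worst-case value guarantee can afford only a limited share of showdowns. Guo (2026) found the order of the resulting sample cost under four structural conditions, with constants that depend on the opponent's support. We remove all four conditions and determine the exact constant for one-sided bounds. For every finite game and stationary opponent, a convex program gives the best asymptotic accuracy of any adaptive safe observer. One observer attains it without knowing the opponent, and its bounds are valid at every sample size. The result is uniform in the safety budget $\rho$ as long as $N\rho\to\infty$, where $N$ counts hands. It includes a crossover at $\rho\asymp N^{-1/2}$, where the optimal test combines observed frequencies with the absence of certain showdowns. We also classify the finite-sample cost of half-width $\varepsilon$. Apart from a possible charge of $1/\rho$ for confirming that the decision is reached, exactly six finite orders in $(\rho,\varepsilon)$ occur. The main theorem also gives the exact shortfall of the best certified exploitation value.

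## 1 Introduction

A player learns how an opponent treats a particular holding mainly by seeing that holding at showdown. Showdowns can be bought by calling more often than equilibrium recommends, but the extra calls can be exploited. A limit on worst-case loss therefore limits the speed of learning.

Guo (2026) measures this limit by the safe observation capacity $\kappa_\rho(I)$, the most reach that a plan with value slack $\rho$ can give to an information set $I$. Theorems 4 and 6 of that paper show that estimating an action probability to within $\varepsilon$ takes on the order of $\log(1/\delta)/(\kappa_\rho(I)\pi\varepsilon^2)$ hands, where $\pi$ is the opponent's continuation mass. The bounds match under four conditions:

1. A plan of maximal reach can also force a showdown.
2. The rate of informative showdowns factors into an agent term and an opponent term.
3. The mass entering $I$ is learned at least as fast as the target.
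4. The opponent has interior support along a direction that public actions do not reveal.

Without these conditions, reach no longer determines the cost. A probability may be recoverable from showdowns on other lines, or from public frequencies. An outcome that never occurs is also evidence: $N$ hands bound its probability to order $1/N$, whereas a positive probability is known only to order $1/\sqrt N$. We account for all of these sources together.

**Contributions.**

- We give the exact accuracy of the best safe confidence bound at every opponent, including boundary and partially identified opponents, uniformly in the budget (Theorem 1).
- At a fixed budget, we determine the cost of two-sided intervals up to absolute constants, with no factor for game size or support (Corollary 2).
- We show that the joint dependence on budget and accuracy follows one of six laws, and that each occurs in a small showdown game (Theorem 2).
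- We obtain the exact cost of certifying the value of a safe response (Corollary 3).

## 2 Related Work

**Safe exploitation and probing.** Restricted responses and safe exploitation limit the loss caused by a wrong opponent model (Johanson et al. 2007; Ganzfried and Sandholm 2015; Li and Huang 2026). Davis et al. (2019) correct showdown bias with an unconstrained probe. The closest work is Guo (2026), from which we take the model, the requirement that every probe be safe, and the notion of capacity.

**Optimal confidence bounds.** The duality between affine estimators and hardest alternatives is due to Donoho (1994). Armstrong and Kolesár (2018) use it to optimize quantiles of excess length in Gaussian models, and we adopt their criterion. Our pilot stage borrows from Berger and Boos (1994), Andrews and Soares (2010), and Romano et al. (2014). Budanova and Mbakop (2026) give uniformly valid inference on linear-program values. Romano and Wolf (2000) and Austern and Mackey (2022) combine finite-sample validity with Gaussian efficiency for bounded means. All of these treat a given sampling scheme.

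**Adaptive design.** Choosing a design to minimize one variance goes back to Elfving (1952), and Hahn et al. (2011) choose it from a pilot. Armstrong (2022) proves efficiency bounds for arbitrary adaptive designs in regular models. We use his device of padding the data with artificial observations. Skiredj et al. (2026) and arXiv:2612.27973 study design in particular partially identified models. Theorem 2 is in the spirit of the partial-monitoring classification of Bartók et al. (2014).

The Gaussian case of our result at a fixed budget builds on these lines of work. The further difficulty here is that the safety constraint and the opponent's zero probabilities create four resolution scales in one experiment. Gaussian and Poisson evidence can then matter at the same order.

## 3 Preliminaries and Problem Setup

### 3.1 Safe Plans and Outcomes

Consider a finite two-player zero-sum game with perfect recall, with sequence-form polytopes $\mathcal X,\mathcal Y$ and payoff $x^\top Ay$. A blueprint guarantees the value $v_{\rm ref}$. The safe plans at budget $\rho\ge0$ form the polytope
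$$\mathcal S(\rho)=\{x\in\mathcal X:\ x^\top Ay\ge v_{\rm ref}-\rho\ \text{ for all }y\in\mathcal Y\}.$$

An *outcome* $o\in O$ is everything the agent has seen when a hand ends. It determines the agent's own action sequence, whose weight under $x$ we denote by $x_o$. Summing over the terminal histories that produce $o$ gives
$$P_{x,y}(o)=x_o\,q_o(y),$$
where $q:\mathcal Y\to[0,1]^O$ is a known linear map. This covers any censoring rule and correlated deals.

The *capacity* of an outcome is $\kappa_o=\max_{x\in\mathcal S(\rho)}x_o$. The outcome is *free* if its capacity is positive at $\rho=0$, and is a *wall* outcome otherwise. Appendix A.1 shows that
$$\kappa_o\asymp1\ \text{ for free outcomes},\qquad \kappa_o\asymp\min\{\rho,1\}\ \text{ for wall outcomes}.\tag{1}$$
When $\rho=0$ we delete the wall outcomes from $O$. Let $d=|O|$, and let $x^\circ$ be the average of $d$ plans attaining the capacities. Then $x^\circ$ is safe and $x^\circ_o\ge\kappa_o/d$.

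### 3.2 Targets and Fibers

A *target* is a ratio $p=u/m$ of linear functions with $0\le u\le m\le1$ on $\mathcal Y$. It is defined where $m>0$, and it takes both of the values $0$ and $1$. The main case is an action probability at an opponent information set. There $m$ is the parent mass and $u$ is the mass of the action.

Fix the true opponent $y^\star$, with $m(y^\star)>0$, and put
$$q^\star=q(y^\star),\qquad Z=\{o:q^\star_o=0\},\qquad F=\{y\in\mathcal Y:q(y)=q^\star\}.$$
Outcomes in $Z$ are *silent*. No safe experiment separates opponents in the *fiber* $F$. The target is *identified* if $m>0$ on $F$ and $p$ is constant on $F$.

Let $\bar p=\max_Fp$ if $m>0$ on $F$, and let $\bar p=1$ otherwise. This is the smallest upper bound that data can support. In the second case, mixing a point of $F$ where $m=0$ with an arbitrarily small amount of an opponent with $p=1$ gives $p=1$.

**Example 1.** The opponent has two equally likely types. The agent may bet with probability at most $w$, so each type's information set has capacity $\kappa=w/2$ in Guo's sense. After a bet, a call shows the type and a fold hides it. The target is the first type's calling probability.

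**Assumptions.** We retain only Guo's (A1) and (A2). The opponent is fixed, each hand uses fresh randomness, and chance probabilities are known.

### 3.3 Problem Statement

An *observer* plays $N$ hands. It chooses each plan in $\mathcal S(\rho)$ using past outcomes and private randomness, and then reports a number $U$. Fix $\delta,\beta\in(0,\frac12)$. The observer is *honest* if
$$\Pr_y\{U\ge p(y)\}\ge1-\delta\qquad\text{for every }y\text{ with }m(y)>0 .$$
Its *accuracy* at $y^\star$ is
$$\operatorname{acc}(U)=\min\{\varepsilon:\ \Pr_{y^\star}\{U\le\bar p+\varepsilon\}\ge1-\beta\}.$$
Lower confidence bounds are upper bounds for the target $1-p$.

For intervals, let $N^*(\rho,\varepsilon,\delta)$ be the least number of hands with which some observer meets two requirements. At every opponent, its interval covers $p$ with probability at least $1-\delta$. At $y^\star$, with probability at least $1-\delta$, it covers $p$ and has half-width below $\varepsilon$.

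A budget sequence $(\rho_N)$ is *admissible* if $\rho_N\equiv0$ or $N\rho_N\to\infty$. Unless called absolute, constants may depend on the game, the target and $y^\star$. In statements with fixed $\delta$ and $\beta$, they may also depend on these.

## 4 Theory

We define the cost as a convex program, show that it is exact, and then evaluate it in each regime. Appendix A contains the complete proofs.

### 4.1 Majorants Replace Reveal Certificates

Suppose $\bar p<1$, since otherwise there is nothing to certify. Define
$$g=u-\bar p\,m,\qquad F^\dagger=\{y\in F:g(y)=0\},\qquad \mu=\min_{F^\dagger}m>0 .$$

**Definition 1.** A *majorant* is a vector $\phi\in\mathbb R^O$ such that
$$g(y)\le\langle\phi,\ q(y)-q^\star\rangle\qquad\text{for all }y\in\mathcal Y .$$

The majorants form a polyhedron $\mathcal M$. It is nonempty by linear-programming duality, because $\max_Fg=0$. It does not contain $0$, because $\bar p<1$.

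A majorant has two prices, one for the outcomes that occur and one for the silent outcomes:
$$D(x,\phi)=\Big(\sum_{o\notin Z}\frac{q^\star_o\phi_o^2}{x_o}\Big)^{1/2},\qquad L(x,\phi)=\max_{o\in Z}\frac{|\phi_o|}{x_o}.$$
Here $0/0=0$ and an empty maximum is $0$. Let $D_\rho(\phi)$ and $L_\rho(\phi)$ be the respective minima over $x\in\mathcal S(\rho)$.

### 4.2 The Exact Observation Cost

Let $\Phi$ be the standard normal distribution function and $z_\alpha=\Phi^{-1}(1-\alpha)$. Put $\bar\tau=z_\delta+z_\beta$ and
$$f(\tau)=\log\frac{\Phi(z_\beta-\tau)}{\delta},\qquad \Psi(a,b)=\max_{0\le\tau\le\bar\tau}\{a\tau+bf(\tau)\}.$$
The function $f$ is concave and decreasing, with $f(0)=\log\frac{1-\beta}{\delta}$ and $f(\bar\tau)=0$. Define
$$E_N=\inf_{\phi\in\mathcal M}\Psi\Big(\frac{D_{\rho_N}(\phi)}{\sqrt N},\ \frac{L_{\rho_N}(\phi)}{N}\Big),\qquad \varepsilon_N=\frac{E_N}{\mu}.\tag{2}$$

**Theorem 1 (Exact safe observation cost).** Fix any game and target, any opponent with $\bar p<1$, and any admissible budget sequence.

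1. Every sequence of honest observers satisfies $\liminf_N\operatorname{acc}(U_N)/\varepsilon_N\ge1$.
2. Algorithm 1 is honest for every $N$ and $\rho$, uses no knowledge of the opponent, and satisfies $\operatorname{acc}(U_N)/\varepsilon_N\to1$.

*Proof sketch.* Suppose an alternative opponent shifts the observed frequencies by $\tau$ standard errors and produces $\lambda$ silent outcomes in expectation. An event of probability $1-\beta$ under $y^\star$ then has asymptotic probability at least $e^{-\lambda}\Phi(z_\beta-\tau)$ under the alternative. So the alternative cannot be excluded when $\lambda<f(\tau)$. By duality, $\varepsilon_N$ is the largest change in the target among such alternatives.

This lower bound lets the observer optimize its plan separately for the two kinds of evidence. To attain it, we show that both kinds matter only when the Gaussian evidence is free and the silent evidence lies behind the wall. In that case the two optimal plans can be spliced into one safe plan. ∎

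### 4.3 A Fixed Budget Gives Two Regimes

**Corollary 1.** Fix $\rho\ge0$ and suppose $\bar p<1$. If no majorant is supported on $Z$, then
$$\varepsilon_N\sim(z_\delta+z_\beta)\sqrt{V/N},\qquad V=\mu^{-2}\inf_{\phi\in\mathcal M}D_\rho(\phi)^2>0 .$$
Otherwise
$$\varepsilon_N\sim\frac RN\log\frac{1-\beta}{\delta},\qquad R=\mu^{-1}\min\{L_\rho(\phi):\phi\in\mathcal M,\ \operatorname{supp}\phi\subseteq Z\}>0 .$$

Call $V/\varepsilon^2$ or $R/\varepsilon$, as appropriate, the *one-sided cost*. For an identified target, let $Q(\varepsilon)$ be the larger of the one-sided costs of $p$ and $1-p$, omitting a side whose value is $1$.

**Corollary 2 (Matching bounds with absolute constants).** Fix $\rho\ge0$ and an identified target. There is $\varepsilon_0>0$ such that, for all $\varepsilon\le\varepsilon_0$ and $\delta\le1/8$,
$$c\,Q(\varepsilon)\log(1/\delta)\ \le\ N^*(\rho,\varepsilon,\delta)\ \le\ C\,Q(\varepsilon)\log(1/\delta).$$
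The constants $c,C>0$ are absolute. The observer attaining the upper bound does not depend on $y^\star$.

Identification is necessary here. Without it, $N^*=\infty$ for small $\varepsilon$ (Appendix A.6).

### 4.4 Safety Has Six Prices

We now let the budget, accuracy and confidence vary together. Split the silent outcomes into the free ones $Z_0$ and the wall ones $Z_1$. Split the remaining outcomes likewise into $P_0$ and $P_1$.

A set $J\subseteq O$ *pins* the target if $u(y)=p(y^\star)m(y)$ whenever $q(y)$ agrees with $q^\star$ on $J$. Let $\chi=1$ if some opponent with $m=0$ agrees with $q^\star$ on all free outcomes, and let $\chi=0$ otherwise. Linear programs decide both properties.

**Theorem 2 (Classification).** Suppose the target is identified at positive budgets. There is $\varepsilon_0>0$ such that, uniformly over $\rho\in(0,1]$, $\varepsilon\le\varepsilon_0$ and $\delta\le1/8$,
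$$N^*(\rho,\varepsilon,\delta)\asymp\Big(H(\rho,\varepsilon)+\frac\chi\rho\Big)\log\frac1\delta ,$$
where $H$ is given by the first row that applies:

| Condition | $H(\rho,\varepsilon)$ |
|---|---|
| $Z_0$ pins | $1/\varepsilon$ |
| $Z_0\cup P_0$ and $Z_0\cup Z_1$ both pin | $1/(\varepsilon^2+\rho\varepsilon)$ |
| $Z_0\cup P_0$ pins | $1/\varepsilon^2$ |
| $Z_0\cup Z_1$ pins | $1/(\rho\varepsilon)$ |
| $Z_0\cup P_0\cup Z_1$ pins | $1/\varepsilon^2+1/(\rho\varepsilon)$ |
| otherwise | $1/(\rho\varepsilon^2)$ |

Each row occurs, with $\chi=0$, in a showdown game with two types.

Guo's law gives the third and sixth orders. In the fifth row the target cannot be learned at zero budget, yet a budget of order $\varepsilon$ already gives the unconstrained order $1/\varepsilon^2$.

### 4.5 Certified Value

Fix $\rho$. Let $\mathrm{BR}(y)=\max_{x\in\mathcal S(\rho)}x^\top Ay$ and $v_F=\min_F\mathrm{BR}$. A *value certificate* is a data-dependent pair $(\hat x,\hat v)$ with $\hat x\in\mathcal S(\rho)$ and $\Pr_y\{\hat x^\top Ay\ge\hat v\}\ge1-\delta$ for every $y$. If $v_F$ equals the game value, an equilibrium plan certifies it without data.

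**Corollary 3.** Suppose $v_F$ exceeds the game value. Among value certificates based on $N$ safe hands, the least $(1-\beta)$-quantile of $v_F-\hat v$ is asymptotic to
$$\inf\Big\{\Psi\Big(\frac{D_\rho(\phi)}{\sqrt N},\frac{L_\rho(\phi)}N\Big):\ v_F-\mathrm{BR}(y)\le\langle\phi,q(y)-q^\star\rangle\ \text{ for all }y\in\mathcal Y\Big\}.$$
One procedure attains this at every such opponent.

## 5 The Optimal Observer

After $k$ hands of $x^\circ$, let $\hat q_o$ be the frequency of $o$ divided by $x^\circ_o$, and define
$$\mathcal C_\alpha=\Big\{y\in\mathcal Y:\ kx^\circ_o\big(\sqrt{q_o(y)}-\sqrt{\hat q_o}\big)^2\le\log(2d/\alpha)\ \text{ for all }o\Big\}.$$
The *resolution* of an outcome is
$$r_o=(N\kappa_o)^{-1/2}\ \text{ if }o\notin Z,\qquad r_o=(N\kappa_o)^{-1}\ \text{ if }o\in Z .$$
A hat on $D$, $L$ or $r$ means that $q^\star$ is replaced by $\hat q$, and $Z$ by the set $\hat Z$ of outcomes not seen in the pilot. Suprema of $p$ range over points with $m>0$, and equal $0$ if there are none.

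**Algorithm 1.** Put $M=N\min_o\kappa_o$. If $M<100/\delta$, return $1$. Otherwise put $\theta=1/\log M$, $k=\lceil\theta N\rceil$ and $n=N-k$.

1. **Pilot.** Play $x^\circ$ for $k$ hands. Set $\mathcal C=\mathcal C_{1/M}$ and $\hat p=\sup_{\mathcal C}p$.

2. **Select.** Write $a=\hat D(x,\phi)/\sqrt n$ and $b=\hat L(x,\phi)/n$. Minimize
$$\Psi(a,b)+\theta\max_{o:\,\phi_o\ne0}\hat r_o$$
over $x\in\mathcal S(\rho)$ with $x\ge\theta x^\circ$, and over $\phi$ with $\|\phi\|_\infty\le1/\theta$ and
$$u(y)-\hat p\,m(y)\le\langle\phi,q(y)-\hat q\rangle+M^{-1/4}\qquad\text{for all }y\in\mathcal Y .$$
Set $s=\max\{a,|f'(0)|b\}$. If the program is infeasible or $s=0$, return $\hat p$.

3. **Probe.** Play $x$ for $n$ hands. If an outcome in $\hat Z$ occurs, set $T=\infty$ and return $\hat p$. Otherwise let $T$ be the sample mean of $\phi_o/x_o$, plus independent centered Gaussian noise of variance $s^2-a^2+\langle\phi,\hat q\rangle^2/n$.

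4. **Invert.** Define
$$\nu(y)=\sum_{o\notin\hat Z}\phi_oq_o(y),\qquad \Pi_y(t)=e^{-nP_{x,y}(\hat Z)}\,\Phi\Big(\frac{t-\nu(y)}s\Big).$$
Let $\gamma=\sup_{y\in\mathcal C,\,t\in\mathbb R}[\Pr_y\{T\le t\mid\text{pilot}\}-\Pi_y(t)]_+$. Return the supremum of $p$ over
$$\mathcal C'=\{y\in\mathcal C:\ \Pi_y(T)\ge\delta-1/M-\gamma\}.$$

The penalty in step 2 keeps poorly resolved outcomes out of the statistic. The noise in step 3 supplies the randomization needed when silent evidence dominates. The set $\mathcal C'$ is convex because $\Phi$ is log-concave.

## 6 Worked Instances

### 6.1 One Bet

In Example 1, suppose both types mix. Every majorant takes a value $2+c$ on the first type's call, and the value $c$ on the other two responses to a bet. The minimum of $D$ is at $c=-p$, which gives
$$V=\frac{p(1-p/2)}{\kappa}.$$
At $p=0$, the vector with value $2$ on the first type's call is a silent majorant, and $R=1/\kappa$.

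Here the continuation mass is $\pi=p$, so the cost falls as $\pi$ decreases. The expression $1/(\kappa\pi\varepsilon^2)$ suggests the opposite, because a factor of order $\pi^2$ sits inside its support-dependent constant. Guo notes that this constant is not uniform in $\pi$.

### 6.2 All Six Laws

The opponent has two equally likely types and publicly chooses line 1, 2 or 3. The agent then folds, which hides the type and pays $0$, or calls, which shows the type. Calling pays $0$ on a designated set of *cheap* lines and $-1$ on the others. The blueprint always folds, so a safe plan calls each costly line with probability at most $\rho$.

The second type plays uniformly. The target is the probability that the first type chooses line 1. Thus $m\equiv1$ and $\chi=0$.

| First type's play | Cheap lines | $H(\rho,\varepsilon)$ |
|---|---|---|
| $(0,\frac12,\frac12)$ | 1 | $1/\varepsilon$ |
| $(0,\frac12,\frac12)$ | 2, 3 | $1/(\varepsilon^2+\rho\varepsilon)$ |
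| $(\frac12,\frac12,0)$ | 1 | $1/\varepsilon^2$ |
| $(0,\frac12,\frac12)$ | none | $1/(\rho\varepsilon)$ |
| $(\frac12,\frac12,0)$ | 2 | $1/\varepsilon^2+1/(\rho\varepsilon)$ |
| $(\frac12,\frac12,0)$ | none | $1/(\rho\varepsilon^2)$ |

To check the table, consider any set listed in Theorem 2. It pins the target if it contains the first type's showdown on line 1, or its showdowns on both other lines. Otherwise the first type can move mass between line 1 and another unobserved line. If the set includes $P_0$, both of these lines are costly, and the second type offsets the move in the public frequencies. So the set does not pin.

In the fifth instance, bounding $1-p$ from above uses the frequency of the first type's showdowns on line 2 and their absence on line 3. The resolutions are of order $N^{-1/2}$ and $(N\rho)^{-1}$. Both arguments of $\Psi$ therefore have the same order when $\rho\asymp N^{-1/2}$.

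## 7 Discussion and Conclusion

Program (2) gives the cost of safe observation without any condition on how showdowns arise. Some limits remain. The exact constant concerns one-sided bounds on a scalar target, and intervals are settled up to absolute constants. Several targets can be handled by splitting the hands, but we do not determine the best joint constant. When $N\rho$ stays bounded with $\rho>0$, we obtain only the order. We make no claim about running time.

Theorem 1 is not uniform over games and opponents, and it cannot be. Consider a game with zero payoffs and two equally likely types, in which the opponent either quits unseen or continues. After a continuation the agent picks one of $K$ raises, and the opponent calls or folds. The target is the first type's quitting probability.

Under $y^j$, the first type continues and calls only raise $j$, while the second type quits. An observer that always uses raise $j$ has accuracy $O(N^{-1/2})$ there, independently of $K$. Under $y^0$, the first type quits, while the second continues and always folds. The two opponents look the same until raise $j$ is used. If $N\le K/4$, any honest observer uses some raise $j$ with probability at most $1/4$ under $y^0$. Hence $\Pr_{y^j}\{U<1\}\le\delta+1/4$.

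## Appendix A. Proofs

Section A.1 collects tools. Sections A.2–A.3 prove the lower bound of Theorem 1, and A.4–A.5 prove its upper bound. Section A.6 proves the corollaries, and A.7 proves Theorem 2.

### A.1 Tools

We use four standard facts.

- **(H)** For each matrix $G$ there is $c_G$ such that, whenever $\{z:Gz\le b\}$ is nonempty, every point $z$ lies within $c_G\|(Gz-b)_+\|$ of it (Hoffman 1952).
- **(C)** Linear images of polyhedra are closed. In particular, an infeasible linear system stays infeasible under a small enough relaxation of its right-hand side.
- **(S)** For a continuous convex–concave function on a product of convex sets, one of them compact, the infimum and supremum may be exchanged (Sion 1958).
- **(CLT)** Suppose a martingale-difference array has increments bounded by constants tending to $0$, and its conditional variances sum to $\tau^2+o_P(1)$. Then its sums converge in law to $\mathcal N(0,\tau^2)$ (Hall and Heyde 1980, Cor. 3.1).

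A linear inequality required for all $y\in\mathcal Y$ is a finite system, with one inequality per vertex.

**Proof of (1).** A plan in $\mathcal S(\rho)$ violates the constraints of $\mathcal S(0)$ by at most $\rho$. By (H) it lies within $O(\rho)$ of $\mathcal S(0)$, so its wall weights are $O(\rho)$. Conversely, the blueprint remains safe when mixed with a fully mixed plan at weight $c\min\{\rho,1\}$, for small $c>0$. Free capacities lie between their values at $\rho=0$ and $1$. ∎

Along an admissible sequence we therefore have $M\to\infty$, and $\max_or_o\le M^{-1/2}$ for large $N$. The objects $F,Z,g,\mu,\mathcal M$ are eventually independent of $N$.

**Lemma 1.** The set $\mathcal C_\alpha$ contains the true opponent with probability at least $1-\alpha$. Put $e_o=d\log(2d/\alpha)/(k\kappa_o)$. If $y^\star,y\in\mathcal C_\alpha$, then $|q_o(y)-q^\star_o|\le4\sqrt{e_o}$ for all $o$, and $q_o(y)\le4e_o$ for $o\in Z$.

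*Proof.* Bernoulli relative entropy satisfies $\mathrm{kl}(a,b)\ge(\sqrt a-\sqrt b)^2$. Chernoff's bound and a union bound over $2d$ tails give coverage. The triangle inequality gives $|\sqrt{q_o(y)}-\sqrt{q^\star_o}|\le2\sqrt{e_o}$, and both estimates follow. ∎

### A.2 A Least Favorable Opponent

Let $y_\circ\in F^\dagger$ satisfy $m(y_\circ)=\mu$.

**Lemma 2.** For large $N$ there are $y_N\in\mathcal Y$ and $\tau_N\in[0,\bar\tau]$ such that $y_N\to y_\circ$ and $g(y_N)\sim E_N$. Moreover, $\Delta=q(y_N)-q^\star$ satisfies, for every safe $x$,
$$N\sum_{o\notin Z}\frac{x_o\Delta_o^2}{q^\star_o}\le\tau_N^2,\qquad N\sum_{o\in Z}x_o|\Delta_o|\le f(\tau_N).\tag{3}$$

*Proof.* Define norms on the non-silent and silent coordinates by
$$\|\Delta\|_P^2=\max_{x\in\mathcal S(\rho)}\sum_{o\notin Z}\frac{x_o\Delta_o^2}{q^\star_o},\qquad \|\Delta\|_Z=\max_{x\in\mathcal S(\rho)}\sum_{o\in Z}x_o|\Delta_o|.$$
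By (S),
$$\sup_\Delta\Big\{2\sum_{o\notin Z}\phi_o\Delta_o-\|\Delta\|_P^2\Big\}=\min_xD(x,\phi)^2,$$
so $D_\rho$ is the dual norm of $\|\cdot\|_P$. Also by (S), some safe $x$ has $|\phi_o|\le\ell x_o$ on $Z$ exactly when $\sum_Z|\phi_o|w_o\le\ell\|w\|_Z$ for every probability vector $w$ on $Z$. So $L_\rho$ is the dual norm of $\|\cdot\|_Z$.

Let $K$ be the set of $\Delta$ with $\sqrt N\|\Delta\|_P\le\tau$ and $N\|\Delta\|_Z\le f(\tau)$ for some $\tau\in[0,\bar\tau]$. It is convex, contains a neighborhood of $0$, and satisfies $|\Delta_o|=O(r_o)$. Its support function is $\Psi(D_\rho(\phi)/\sqrt N,L_\rho(\phi)/N)$.

Let $\mathcal T$ be the polyhedral cone generated by $\mathcal Y-y_\circ$. Since $g(y_\circ)=0$ and $q(y_\circ)=q^\star$, a vector $\phi$ is a majorant exactly when $g(h)\le\langle\phi,q(h)\rangle$ on $\mathcal T$. Hence
$$0\le e:=\sup\{g(h):h\in\mathcal T,\ q(h)\in K\}\le E_N .$$

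The convex cone $\{(q(h),t):h\in\mathcal T,\ t\le g(h)\}$ is disjoint from the open convex set $\operatorname{int}K\times(e,\infty)$. So some linear functional $\alpha t-\langle\phi,\Delta\rangle$ is nonpositive on the cone and positive on the open set. Evaluating it at $(0,e+1)$ gives $\alpha>0$, and we normalize to $\alpha=1$. Then $\phi$ is a majorant with $\sup_K\langle\phi,\cdot\rangle\le e$. Thus $e=E_N$.

Choose $h\in\mathcal T$ with $q(h)\in K$ and $g(h)\ge(1-1/N)E_N$. Apply (H) to the origin and the system $h'\in\mathcal T$, $q(h')=q(h)$, $g(h')=g(h)$. This lets us assume $\|h\|=O(\max_or_o)\to0$. A polytope agrees with its tangent cone near the base point, so $y_N=y_\circ+h$ lies in $\mathcal Y$ for large $N$. ∎

### A.3 Proof of Theorem 1, Part 1

Suppose that $\operatorname{acc}(U_N)\le(1-2\eta)\varepsilon_N$ along a subsequence, for some $\eta\in(0,\frac12)$. Put $y_N'=y_\circ+(1-\eta)(y_N-y_\circ)$. Then
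$$p(y'_N)-\bar p=\frac{g(y'_N)}{m(y'_N)}\sim(1-\eta)\varepsilon_N .$$
By honesty, for large $N$ the event $\mathcal A=\{U_N\le\bar p+(1-2\eta)\varepsilon_N\}$ satisfies
$$\Pr_{y^\star}(\mathcal A)\ge1-\beta,\qquad \Pr_{y'_N}(\mathcal A)\le\delta .$$

The vector $\Delta=q(y'_N)-q^\star$ obeys (3) with right-hand sides $t_N^2$ and $\lambda_N$, where $(t_N,\lambda_N)=(1-\eta)(\tau_N,f(\tau_N))$. Pass to a subsequence on which this pair converges to $(\tau,\lambda)$. Concavity of $f$ gives
$$f(\tau)\ge\lambda+\eta f(0)>\lambda.\tag{4}$$

Let $x_i$ and $o_i$ be the plan and outcome of hand $i$. Under $y^\star$, the likelihood ratio of this hand is $1+\xi_i$, where $\xi_i=\Delta_{o_i}/q^\star_{o_i}$ tends to $0$ uniformly. Write $\mathbb E_i$ for expectation under $y^\star$ given the past and $x_i$. Both outcome laws have total mass one, so
$$\mathbb E_i\xi_i=-P_{x_i,y_N'}(Z)\in[-\lambda_N/N,\,0],\qquad \mathbb E_i\xi_i^2\le t_N^2/N .$$

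Following Armstrong (2022), we pad the data. Put $w_i=(t_N^2/N-\mathbb E_i\xi_i^2)^{1/2}$. Append to hand $i$ a conditionally independent sign $\omega_i$, with mean $0$ under $y^\star$ and mean $w_i$ under $y_N'$. The observer ignores these signs, so the probabilities of $\mathcal A$ do not change. The padded log-likelihood ratio is
$$\Lambda=\sum_i\big[\log(1+\xi_i)+\log(1+w_i\omega_i)\big].$$

The sum $\sum_i(\xi_i^2+w_i^2)$ differs from $t_N^2$ by a martingale whose variance tends to $0$. Taylor expansion therefore gives
$$\Lambda':=\Lambda-\sum_i\mathbb E_i\xi_i=\sum_i(\xi_i-\mathbb E_i\xi_i+w_i\omega_i)-\frac{t_N^2}2+o_P(1).$$
The conditional variances in the last sum add up to $t_N^2-O(1/N)$. By (CLT), $\Lambda'$ converges in law to $\mathcal N(-\tau^2/2,\tau^2)$.

Since $\Lambda\ge\Lambda'-\lambda_N$, for every $c>0$ we have
$$\delta e^{\lambda_N}\ge\mathbb E\big[1_{\mathcal A}e^{\Lambda'}\big]\ge c(1-\beta)-\mathbb E\big(c-e^{\Lambda'}\big)_+ .$$
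Take $c=\exp(\tau z_\beta-\tau^2/2)$. The last integrand is a bounded continuous function of $\Lambda'$, and its expectation tends to $c(1-\beta)-\Phi(z_\beta-\tau)$. Hence $\delta e^\lambda\ge\Phi(z_\beta-\tau)$, that is, $\lambda\ge f(\tau)$. This contradicts (4). ∎

### A.4 One Plan Attains Both Prices

Put
$$G(x,x',\phi)=\Psi\Big(\frac{D(x,\phi)}{\sqrt N},\frac{L(x',\phi)}N\Big),\qquad r^*=\min_{\phi\in\mathcal M}\ \max_{o:\,\phi_o\neq0}r_o .$$
The function $G$ is sublinear in $\phi$ and nondecreasing in each $|\phi_o|$. Since $\Psi(a,b)\asymp a+b$, safe plans satisfy
$$G(x,x',\phi)\gtrsim\max_or_o|\phi_o|,\qquad G(x,x,\phi)\lesssim\alpha^{-1}\max_or_o|\phi_o|\quad\text{if }x\ge\alpha x^\circ,\ 0<\alpha\le1 .\tag{5}$$

**Lemma 3.** We have $E_N\asymp r^*$. Every subsequence has a further subsequence along which there are a fixed majorant $\psi$ and safe plans $x^N\ge\theta x^\circ$ with
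$$\max_{o:\,\psi_o\ne0}r_o=O(E_N),\qquad G(x^N,x^N,\psi)\le(1+o(1))E_N .$$

*Proof.* **Order.** Fix one majorant for each possible support. Then (5) gives $E_N\lesssim r^*$. The set $J=\{o:r_o<r^*\}$ supports no majorant. By (C), every majorant has a coordinate outside $J$ of magnitude at least some $c>0$. There are finitely many sets $J$, so (5) gives $E_N\gtrsim r^*$.

**A fixed majorant.** Pass to a subsequence on which each ratio $r_o/r^*$ converges in $[0,\infty]$. Let $B$ contain the outcomes with a finite positive limit, and let $B_\infty$ contain those with limit $\infty$.

For each $N$, choose safe plans $x,x'$ and a majorant $\phi^N$ with $G(x,x',\phi^N)\le(1+o(1))E_N$. By (5), $\phi^N$ is bounded on $B$ and tends to $0$ on $B_\infty$. Pass to a subsequence on which it converges on $B$.

By (C), the projection of $\mathcal M$ onto the coordinates $B\cup B_\infty$ is closed. So some majorant $\psi$ vanishes on $B_\infty$ and equals $\lim\phi^N$ on $B$. Its support has the required resolution. Writing $\phi^N_B$ for $\phi^N$ set to zero outside $B$, we also have
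$$\max_or_o|\psi_o-(\phi^N_B)_o|=o(r^*).\tag{6}$$

**Splicing.** We construct a safe plan $w$ such that
$$w_o\ge x_o-o(\kappa_o)\ \text{ on }B\setminus Z,\qquad w_o\ge x'_o\ \text{ on }B\cap Z.\tag{7}$$
If $B\cap Z$ is empty, take $w=x$. If $B\setminus Z$ is empty, take $w=x'$.

Otherwise, take any $o\in B\cap Z$ and $o'\in B\setminus Z$. Their resolutions are comparable, so $\kappa_{o'}/\kappa_o\asymp N\kappa_o\to\infty$. By (1), $\rho\to0$, the outcome $o'$ is free, and $o$ is a wall outcome. This holds for every such pair.

By (H), there are $x_0,x_0'\in\mathcal S(0)$ within $O(\rho)$ of $x$ and $x'$ respectively. Fix $\tilde x$ in the relative interior of $\mathcal S(0)$, and put
$$w=(1-\sqrt\rho)\,x_0+\sqrt\rho\,\tilde x+(x'-x_0').$$
A defining constraint that is tight throughout $\mathcal S(0)$ has the same left-hand side at $w$ as at $x'$, so it holds at budget $\rho$. Any other constraint has slack at least $c\sqrt\rho$ at $(1-\sqrt\rho)x_0+\sqrt\rho\,\tilde x$, and the last term changes it by $O(\rho)$. Hence $w\in\mathcal S(\rho)$ for large $N$. It equals $x'$ on wall outcomes and $x+O(\sqrt\rho)$ on free outcomes, which proves (7).

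**Conclusion.** Put $x^N=(1-\alpha)w+\alpha x^\circ$, where $\alpha\ge\theta$ tends to $0$ sufficiently slowly. By (7), $x^N\ge(1-\alpha)x$ on $B\setminus Z$ and $x^N\ge(1-\alpha)x'$ on $B\cap Z$. By (5), (6) and sublinearity,
$$G(x^N,x^N,\psi)\le\frac{G(x,x',\phi^N)}{1-\alpha}+\frac{o(r^*)}\alpha\le(1+o(1))E_N .\qquad∎$$

### A.5 Proof of Theorem 1, Part 2

**Honesty.** Let $y$ be any opponent. By Lemma 1, $y\notin\mathcal C$ has probability at most $1/M$. Condition on a pilot with $y\in\mathcal C$, and put $\delta'=\delta-1/M-\gamma$.

Step 4 removes $y$ only if $T$ is finite and $\Pi_y(T)<\delta'$. This is impossible if $\delta'\le0$. Otherwise, since $\Pi_y$ is increasing, it has probability at most $\delta'+\gamma=\delta-1/M$. If $y$ is not removed, then $U\ge p(y)$.

For accuracy, it suffices to work along a subsequence supplied by Lemma 3. Condition on a pilot with $y^\star\in\mathcal C$, an event whose probability tends to $1$. All estimates below are uniform over such pilots, and $\tilde O$ hides powers of $\log M$.

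**The pilot.** For large $N$ we have $\hat Z=Z$ and $\|\hat q-q^\star\|=\tilde O(M^{-1/2})$. Lemma 1 gives
$$|q_o(y)-q^\star_o|=\tilde O(r_o)\qquad\text{for all }y\in\mathcal C.\tag{8}$$
By (H), every point of $\mathcal C$ lies within $\tilde O(M^{-1/2})$ of $F$. Since $F\subseteq\mathcal C$ and $m>0$ on $F$, we get $0\le\hat p-\bar p=\tilde O(M^{-1/2})$. Applying (H) to $F^\dagger=\{y\in F:g(y)\ge0\}$ gives
$$m(y)\ge\mu-o(1)\qquad\text{for all }y\in\mathcal C\text{ with }g(y)\ge0.\tag{9}$$

**The selected pair.** For large $N$, the pair $(x^N,\psi)$ is feasible in step 2, with objective at most $(1+o(1))E_N$. The selected pair $(x,\phi)$ therefore satisfies
$$\Psi(a,b)\le(1+o(1))E_N,\qquad \max_{o:\,\phi_o\ne0}r_o=O(E_N/\theta).\tag{10}$$

The vector $\phi$ violates the majorant inequalities by at most $2M^{-1/4}$. There are finitely many supports, so (C) and (H) give a majorant $\phi^*$ supported within $\operatorname{supp}\phi$ with $\|\phi^*-\phi\|=O(M^{-1/4})$. In particular, $\phi\ne0$ and $s>0$.

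By (8) and (10), $\langle\phi^*-\phi,q(y)-q^\star\rangle=\tilde O(M^{-1/4}E_N)$ on $\mathcal C$. Define
$$\tau(y)=\frac{\nu(y)-\nu(y^\star)}s,\qquad \lambda(y)=nP_{x,y}(Z).$$
Splitting $\langle\phi,q(y)-q^\star\rangle$ into its non-silent and silent parts gives
$$g(y)\le s\tau(y)+b\lambda(y)+o(E_N)\qquad\text{for all }y\in\mathcal C.\tag{11}$$

**Normal approximation.** Fix $y\in\mathcal C$. By (8), $P_{x,y}(Z)=\tilde O(1/N)$. For $o\notin Z$, the definition of $s$ gives $|\phi_o|=O(s/r_o)=O(s\sqrt N)$. Given that no silent outcome occurs, the $n$ hands remain independent and identically distributed. Under this conditioning:

- Each summand of the sample mean has magnitude $|\phi_o|/(nx_o)=O(sr_o/\theta)=o(s)$.
- The mean of $T$ is $\nu(y)/(1-P_{x,y}(Z))=\nu(y)+o(s)$.
- The sample mean has variance $a^2-\langle\phi,\hat q\rangle^2/n+o(s^2)$, because $q_o(y)/\hat q_o\to1$ off $Z$. So $T$ has variance $(1+o(1))s^2$.

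Apply (CLT) along any sequence of pilots and points $y\in\mathcal C$, passing to subsequences on which the added noise's share of the variance converges. It follows that the conditional distribution function of $(T-\nu(y))/s$ converges to $\Phi$, uniformly in its argument and in $y$. The probability of no silent outcome is at most $e^{-\lambda(y)}$. Hence $\gamma\to0$.

**Accuracy.** We first note that
$$s\tau+bf(\tau)\le\Psi(a,b)\qquad\text{for all real }\tau\le\bar\tau.\tag{12}$$
If $\tau\le0$ or $s=|f'(0)|b$, the tangent bound $f(\tau)\le f(0)-|f'(0)|\tau$ makes the left side at most $bf(0)$. In the remaining case $s=a$ and $\tau\in[0,\bar\tau]$, so (12) follows from the definition of $\Psi$.

Fix $\eta>0$. Under $y^\star$ no silent outcome occurs, and the event $T\le\nu(y^\star)+s(z_\beta+\eta)$ has probability tending to $\Phi(z_\beta+\eta)>1-\beta$. On this event, each $y\in\mathcal C'$ satisfies
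$$0\le\lambda(y)\le f(\tau(y)-\eta)+o(1).$$
Thus $\tau(y)-\eta\le\bar\tau+o(1)$. Apply (12) at $\min\{\tau(y)-\eta,\bar\tau\}$. Together with (10), (11) and $s,b=O(E_N)$, this gives
$$g(y)\le(1+O(\eta)+o(1))E_N\qquad\text{for all }y\in\mathcal C'.$$
Since $p-\bar p=g/m$, (9) yields $U\le\bar p+(1+O(\eta)+o(1))\varepsilon_N$. This has probability above $1-\beta$ for large $N$. Letting $\eta\downarrow0$ and using Part 1 completes the proof. ∎

### A.6 Proofs of the Corollaries

**Proof of Corollary 1.** We have
$$\max\{\bar\tau a,\,f(0)b\}\le\Psi(a,b)\le\bar\tau a+f(0)b .$$
Hence $\sqrt NE_N\to\bar\tau\inf_{\mathcal M}D_\rho$. By (C), this limit is positive if no majorant is supported on $Z$.

Otherwise $NE_N\le f(0)\mu R$. Near-minimizers of (2) are then bounded on $Z$ and tend to $0$ off $Z$. Their limit points are majorants supported on $Z$, and $L_\rho$ is continuous, so $\liminf NE_N\ge f(0)\mu R$. Finally, $R>0$ because $\mathcal M$ is closed and excludes $0$. ∎

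**Lemma 4.** Let $\delta\le1/8$ and $|p(y)-p(y^\star)|\ge2\varepsilon$. Suppose that every safe $x$ satisfies
$$\sum_ox_o\big(\sqrt{q_o(y)}-\sqrt{q_o^\star}\big)^2\le\eta\le1 .$$
Then $N^*(\rho,\varepsilon,\delta)\ge\log(1/\delta)/(6\eta)$.

*Proof.* Given the past, each hand has Hellinger affinity at least $1-\eta/2\ge e^{-\eta}$. Summing out the hands from last to first shows that the transcripts have affinity at least $e^{-N\eta}$. The two errors of any test therefore sum to at least $\frac12e^{-2N\eta}$.

Consider the event that the interval contains $p(y^\star)$ and has half-width below $\varepsilon$. Its probability is at least $1-\delta$ under $y^\star$ and at most $\delta$ under $y$. Thus $2N\eta\ge\log\frac1{4\delta}\ge\frac13\log\frac1\delta$. ∎

Suppose the target is not identified. Then either $p$ varies on $F$, or $m$ vanishes at a point of $F$, near which $p$ takes both values $0$ and $1$. In both cases Lemma 4 applies for small $\varepsilon$ with arbitrarily small $\eta$. So $N^*=\infty$.

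**Proof of Corollary 2.** We use Theorem 1 and Lemma 2 with both error levels equal to $1/4$. Then $1<\bar\tau^2<1.83$ and $f(0)=\log3$.

For small $\varepsilon$, a batch of at least $2Q(\varepsilon)$ hands gives accuracy below $\varepsilon$ on either side. An omitted side uses the trivial bound. For each side, take the median of the bounds from $K$ independent batches, where $K$ is the least odd integer at least $8\log(4/\delta)$. By Hoeffding's inequality, each median fails to cover with probability at most $e^{-K/8}\le\delta/4$ at every opponent. At $y^\star$, it overshoots by $\varepsilon$ or more with probability at most $\delta/4$. A union bound gives the upper bound.

For the lower bound, apply Lemma 2 to the costlier side with $N'=\lfloor Q(\varepsilon)/8\rfloor$. By Corollary 1, $|p(y_{N'})-p(y^\star)|>2\varepsilon$ for small $\varepsilon$. By (3) and $(\sqrt a-\sqrt b)^2\le(a-b)^2/b$, Lemma 4 applies with $\eta=3/N'$. ∎

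**Proof of Corollary 3.** The set $\mathcal S(\rho)$ contains an equilibrium plan, so $v_0=\min_{\mathcal Y}\mathrm{BR}$ is the game value. Let $v_1=\max_{\mathcal Y}\mathrm{BR}$. Since $\mathrm{BR}$ is convex and piecewise linear,
$$\tilde{\mathcal Y}=\Big\{(y,w):\ y\in\mathcal Y,\ 0\le w\le\frac{v_1-\mathrm{BR}(y)}{v_1-v_0}\Big\}$$
is a polytope. The proof of Theorem 1 uses no other property of the parameter set. Apply it to $\tilde{\mathcal Y}$ with $u=w$, $m\equiv1$, and the same outcome laws and safe plans. Here $\bar p=(v_1-v_F)/(v_1-v_0)<1$. After rescaling by $v_1-v_0$, the majorants are the vectors in the statement.

A value certificate yields the honest bound $U=(v_1-\hat v)/(v_1-v_0)$. This proves the lower bound.

Conversely, the final set of Algorithm 1 restricts only $y$, to a compact convex set $\mathcal D$. It contains the true opponent with probability at least $1-\delta$. If $\mathcal D$ is nonempty, (S) gives
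$$\hat v:=v_1-(v_1-v_0)U=\min_{\mathcal D}\mathrm{BR}=\max_{x\in\mathcal S(\rho)}\min_{y\in\mathcal D}x^\top Ay .$$
Take $\hat x$ to be a maximizer, or any safe plan if $\mathcal D$ is empty. Then $(\hat x,\hat v)$ is a value certificate with the stated accuracy. ∎

### A.7 Proof of Theorem 2

Give the blocks $Z_0,P_0,Z_1,P_1$ the weights $\varepsilon,\ \varepsilon^2,\ \rho\varepsilon,\ \rho\varepsilon^2$. Among the unions of blocks that pin the target, let $\Gamma$ be the largest value of the smallest block weight. The block $Z_0$ has the largest weight, $P_1$ has the smallest, and supersets of pinning sets also pin. Checking the six rows gives $1/\Gamma\asymp H$.

**Upper bound.** Let $N\ge C(1/\Gamma+\chi/\rho)\log(1/\delta)$, with $C$ large. Play $x^\circ$ in all $N$ hands and report the range of $p$ on $\mathcal C_\delta$. Lemma 1 gives coverage at every opponent.

Suppose $y^\star\in\mathcal C_\delta$, and let $J$ be a pinning union that attains $\Gamma$. By Lemma 1 and (1), each $y\in\mathcal C_\delta$ has $|q_o(y)-q^\star_o|=O(\varepsilon/\sqrt C)$ on $J$. By (H),
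$$|u(y)-p(y^\star)m(y)|=O(\varepsilon/\sqrt C).$$

It remains to bound the denominator. If $\chi=0$, then $q(y)$ is within $O(1/\sqrt C)$ of $q^\star$ on the free outcomes. If $\chi=1$, the same holds on all outcomes. In either case, $m$ has a positive minimum over the opponents that agree exactly with $q^\star$ on those outcomes. By (H), $m(y)$ is bounded below for large $C$. Hence $|p(y)-p(y^\star)|\le\varepsilon/2$ throughout $\mathcal C_\delta$.

**Lower bound.** The union $J$ of the blocks of weight greater than $\Gamma$ does not pin the target. So some $y_J$ agrees with $q^\star$ on $J$ and has $u(y_J)\ne p(y^\star)m(y_J)$. Fix such a point for each of the finitely many non-pinning unions.

Put $y=y^\star+t(y_J-y^\star)$, where $t$ is a large constant multiple of $\varepsilon$. For small $\varepsilon$, this point lies in $\mathcal Y$, has $m(y)>0$, and satisfies $|p(y)-p(y^\star)|\ge2\varepsilon$.

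Outcomes in $J$ contribute nothing to the sum in Lemma 4. Any other outcome contributes $O(\kappa_ot)$ if it is silent, and $O(\kappa_ot^2)$ otherwise. By (1), this is at most a constant times its block weight. Lemma 4 applies with $\eta=O(\Gamma)$, so $N^*\gtrsim\log(1/\delta)/\Gamma$.

Now let $\chi=1$. Take $y_0$ with $m(y_0)=0$ that agrees with $q^\star$ on the free outcomes, and take $y_1$ with $|p(y_1)-p(y^\star)|\ge\frac12$. The opponent $(1-t)y_0+ty_1$ has target value $p(y_1)$ for every $t\in(0,1]$. Its sum in Lemma 4 is $O(\rho+t)$. Taking $t=\rho$ gives $N^*\gtrsim\log(1/\delta)/\rho$ whenever $\rho$ is below a constant. For larger $\rho$, this term is absorbed by $1/\Gamma$.

Section 6.2 shows that all six rows occur. ∎
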